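# Minimax Exponents for the Best Shape Change of an Individual Trajectory in Additive Functional Regression with Unknown Directions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how well one can learn, from $n$ fully observed curves with scalar responses, the admissible change of shape that most increases the expected response of a new subject. The regression functional is a possibly infinite sum of univariate functions of unknown linear indices. Their Sobolev norms of order $s>3/2$ are $p$-summable, and the index directions are arbitrary. Errors are sub-Gaussian. The predictor has an unknown law with finite moments and covariance eigenvalues $O(j^{-\alpha})$, $\alpha>1$, and fixed shifts of up to twice an admissible change have likelihood ratios with bounded moments. Neither Gaussian predictors nor independent scores are required. For $p<1$ we attain regret $O(n^{-\rho+\eta})$ for every $\eta>0$, where
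$$\rho=\min\Big\{\frac{s-1/2}{2s+2/\alpha},\ \frac{1-p}{2},\ \frac{\alpha}{2\alpha+2}\Big\}.$$
This exponent cannot be improved for Gaussian predictors with eigenvalues of exact order $j^{-\alpha}$ and changes in a Mahalanobis ball. In that setting no polynomial rate is possible when $p=1$. We obtain the corresponding exponents for the gradient and higher derivatives, uniformly over the curves that a subject can reach and on average over subjects. The estimator uses knowledge of $s$ and $p$ and is not computationally practical.

*Some key words:* Functional gradient; Gradient-induced trajectory; Individualized rule; Minimax regret; Projection pursuit; Quasi-invariance.

## 1. INTRODUCTION

When a scalar outcome is regressed on a curve, the scientific question is often how the curve would have to change for the outcome to improve. Müller & Yao (2010) raised this question for the egg-laying trajectories of medflies, motivated by selection on function-valued traits (Kirkpatrick & Heckman, 1989). They estimated a functional gradient field and moved individual trajectories a finite distance along it. The fully nonparametric derivative estimator of Hall et al. (2009) suffers from the curse of dimensionality. They therefore assumed that the regression is additive in independent principal component scores, as in Müller & Yao (2008), and proved consistency of the gradient at a fixed curve.

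Two matters were left open. The first, which they noted, is that the eigenbasis need have nothing to do with the response. The second is that consistency at a fixed curve does not tell us whether the recommended changes are good ones.

The second difficulty is not removed by a small prediction error. An optimizer searches an infinite-dimensional neighbourhood of each curve and can exploit any place where the fit is wrong. The curves it returns may even lie in a set of probability zero: if the best value of some score is $0$, the best rule sends every subject within reach to one hyperplane.

Earlier work addresses neighbouring questions. Sums of functions of unknown indices were introduced for functional data by James & Silverman (2005). Chen et al. (2011) proved a polynomial prediction rate for one index and indicated an extension to finitely many. Jiao & McKeague (2026) bound the prediction risk of neural networks for infinite additive models in a fixed basis.

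In finite dimension, Tsybakov (1990) studied optimization from passive observations and Chen et al. (2016) individualized scalar doses. Goldenshluger & Lepski (2009) and Lepski & Serdyukova (2014) obtained uniform or pointwise rates with unknown directions, and Serdyukova (2026) showed that an unknown orientation can cost a logarithmic factor. Dong & Ma (2023) showed that two-layer networks of bounded norm cannot be recovered uniformly on a high-dimensional sphere from polynomially many observations. None of these results gives a regret rate for changes of a functional predictor.

We determine the minimax exponent of this regret when the regression is a $p$-summable series of Sobolev functions of unknown indices. The directions may be nearly collinear, and need not be identifiable. Apart from moments and eigenvalue decay, we assume of the predictor only that a *fixed* shift leaves its law absolutely continuous, with bounded moments of the likelihood ratio. Overlap conditions of this kind are used to evaluate shift interventions (Díaz & van der Laan, 2012). We show that, for $p<1$, overlap for fixed shifts suffices to learn the best *subject-specific* shift. Lower bounds for Gaussian predictors show that the exponent is exact and that polynomial rates end at $p=1$.

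## 2. ADDITIVE MODELING OF SHAPE CHANGES

### 2.1. Preliminary considerations

Let $X$ be a random element of $H=L^2(\mathcal T)$ with law $P$. Its covariance operator $G$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_j$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=\Gamma(X)+\varepsilon$.

The admissible changes form a known closed, convex, symmetric set $B\subset H$. The main example is the Mahalanobis ball
$$B=\{G^{1/2}z:\|z\|\le R\}.\tag{1}$$
A rule is a measurable map $\pi:H\to B$, and its regret is
$$\mathcal R(\pi)=\int\Big[\sup_{h\in B}\Gamma(x+h)-\Gamma\{x+\pi(x)\}\Big]\,dP(x).$$
This is a property of the regression functional. A causal reading requires, as usual, the absence of confounding.

Write $\partial_v^rF(x)$ for the $r$th derivative of $t\mapsto F(x+tv)$ at $t=0$. We measure errors in derivatives by the seminorm
$$\mathcal E_r(F)=\int\sup_{h,v\in B}|\partial_v^rF(x+h)|\,dP(x)\qquad(r=0,1,\ldots).\tag{2}$$
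Thus $\mathcal E_1$ is the largest error in the gradient field that a subject can meet, averaged over subjects. If $\hat\pi(x)$ maximizes $\hat\Gamma(x+h)$ over $h\in B$, then
$$\mathcal R(\hat\pi)\le2\,\mathcal E_0(\hat\Gamma-\Gamma).\tag{3}$$

The difficulty in (2) is that the supremum lies inside the integral. To see how it can be moved outside, suppose that $F$ belongs to a $d$-dimensional space of square integrable functionals that is closed under shifts. Expand $F(\cdot+h)$ in an orthonormal basis $e_1,e_2,\ldots$ of this space. The Cauchy–Schwarz inequality gives $F(x+h)^2\le E\{F(X+h)^2\}\sum_je_j(x)^2$, so that
$$E\sup_{h\in B}F(X+h)^2\le d\,\sup_{h\in B}E\,F(X+h)^2.\tag{4}$$
The right side involves only fixed shifts. Borwein & Erdélyi (2006) used shift invariance in a related way on the real line. Our functionals do not lie in a known finite-dimensional space, and the sharp exponent needs a multiscale version of (4).

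### 2.2. Additive functionals with unknown directions

For $s>3/2$, let $\|g\|_s$ be the norm of $u\mapsto(1+u^2)^{-s}g(u)$ in the Sobolev space $H^s(\mathbb R)$. The weight admits unbounded functions, including linear and quadratic ones. For $0<p\le1$, define
$$\mathcal A=\Big\{\Gamma(x)=\sum_{k=1}^\infty g_k(\langle\beta_k,x\rangle):\ \|\beta_k\|\le1,\ \sum_{k=1}^\infty\|g_k\|_s^p\le1\Big\}.$$
The bound $1$ only fixes the scale of $Y$. Up to this scale, $\mathcal A$ contains the functional linear model, and the single index and projection pursuit models with links of finite norm. With $\beta_k=\phi_k$ it contains the model of Müller & Yao (2010) whenever the norms of its components are $p$-summable.

For integers $0\le r<s-1/2$, Sobolev embedding gives
$$|\partial_v^r\Gamma(x)|\le C(1+\|x\|)^{2s}\|v\|^r\qquad(\Gamma\in\mathcal A).\tag{5}$$

## 3. ESTIMATION AND ASYMPTOTICS

We fit a member of $\mathcal A$ whose residuals pass a list of linear tests, as with the Dantzig selector (Candès & Tao, 2007). The list is chosen to minimize a modulus of continuity, in the spirit of Donoho (1994).

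For a finite list $W=(w^1,w^2,\ldots)$ of nonzero vectors in $\mathbb Q^n$, and for $y\in\mathbb R^n$, put
$$\|y\|_W=\max_t\frac{|w^t\cdot y|}{2\sigma|w^t|\{\log(2nt)\}^{1/2}}.$$
Here $|w|$ is the Euclidean norm and $\sigma$ is the sub-Gaussian constant of the errors. Write $F(\mathbf X)=\{F(X_i)\}_{i\le n}$ and $\mathbf Y=(Y_i)_{i\le n}$. Let $\hat{\mathcal E}_r$ be (2) with $P$ replaced by the empirical law $P_n$, and set
$$\Omega(W)=\sup\big\{\hat{\mathcal E}_r(\Gamma_1-\Gamma_2):\ \Gamma_1,\Gamma_2\in\mathcal A,\ \|\Gamma_1(\mathbf X)-\Gamma_2(\mathbf X)\|_W<2\big\}.$$
Choose $\hat W$ and then $\hat\Gamma\in\mathcal A$ so that
$$\Omega(\hat W)\le\inf_W\Omega(W)+n^{-1},\qquad\|\mathbf Y-\hat\Gamma(\mathbf X)\|_{\hat W}<1.\tag{6}$$
If there is no such $\hat\Gamma$, set $\hat\Gamma=0$. The procedure uses $s,p,r,\sigma$ and $B$, but no further knowledge of $P$. Measurability is discussed in the Appendix.

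Define
$$\rho_r=\min\Big\{\frac{s-r-1/2}{2s+2/\alpha},\ \frac{1-p}{2},\ \frac{\alpha}{2\alpha+2}\Big\}.\tag{7}$$
Assumptions (A1)–(A3) in the Appendix are the conditions on moments, eigenvalues, fixed shifts and errors described in the Summary.

**THEOREM 1.** *Assume (A1)–(A3). Let $s>3/2$ and $0<p<1$, and let $r$ be an integer with $0\le r<s-1/2$. For every $\eta>0$, the estimator (6) satisfies*
$$\sup_{\Gamma\in\mathcal A}E\,\mathcal E_r(\hat\Gamma-\Gamma)\le Cn^{-\rho_r+\eta}.$$
*For $r=0$, the rule $\hat\pi(x)\in\arg\max_{h\in B}\hat\Gamma(x+h)$ satisfies*
$$\sup_{\Gamma\in\mathcal A}E\,\mathcal R(\hat\pi)\le Cn^{-\rho_0+\eta}.$$
*The constant depends only on $s,p,\eta$ and the constants in (A1)–(A3).*

**THEOREM 2.** *Let $X$ be a centred Gaussian process with known covariance and $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$. Let $B$ be given by (1) with $R>0$, and let $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, be independent of $X$. Let $s>3/2$ and $0<p\le1$, and let $r$ be an integer with $0\le r<s-1/2$. For some $C$ and all large $n$,*
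$$\inf_{\tilde\pi}\sup_{\Gamma\in\mathcal A}E\,\mathcal R(\tilde\pi)\ge\frac{n^{-\rho_0}}{(\log n)^{C}},\qquad
\inf_{\tilde\Gamma}\sup_{\Gamma\in\mathcal A}E\,\mathcal E_r(\tilde\Gamma-\Gamma)\ge\frac{n^{-\rho_r}}{(\log n)^{C}},$$
*where the infima are over all data-dependent rules and all estimators.*

The setting of Theorem 2 satisfies (A1)–(A3), so its minimax risks are $n^{-\rho_r+o(1)}$ for $p<1$. At $p=1$ they decay no faster than a power of $\log n$.

Each term of (7) reflects a different obstacle. The first comes from one narrow ridge in an unknown direction. For $r=0$, deleting $2/\alpha$ leaves the univariate sup-norm exponent for Sobolev classes (Tsybakov, 1998). An unknown orientation therefore has a polynomial price in function space. The second term comes from many undetectable components that reinforce one another at some point within reach of every subject. The third is present already in the functional linear model.

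In particular, if $s\ge(\alpha+3)/2$ and $p\le1/(\alpha+1)$, the regret exponent equals that of the linear model. Infinitely many nonlinear components in unknown directions then cost nothing in the exponent.

Derivatives are controlled in the directions of $B$, and not uniformly over the unit ball of $H$. The first two lower bounds use directions other than the $\phi_k$, so we do not claim that (7) is optimal for the submodel that is additive in the eigenbasis.

## 4. EXAMPLES AND GRADIENT-INDUCED TRAJECTORIES

Suppose that $X=X'+X''$, where $X'$ is centred Gaussian with covariance $Q$ and $X''$ is any independent process. Let $B=\{Q^{1/2}z:\|z\|\le R\}$. The likelihood ratio $\ell_h$ for a shift of $X$ is the conditional expectation, given $X$, of the Cameron–Martin ratio for $X'$. Jensen's inequality gives $E\ell_h(X)^m\le\exp\{2m(m-1)R^2\}$ for $h\in2B$, so (A2) holds. This allows dependent scores, and covers both score distributions in the simulations of Müller & Yao (2010).

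A Gaussian part is not necessary. Suppose that the standardized scores are independent, with a common density whose logarithm is Lipschitz, such as the logistic or Laplace density. Shifting one score by $z_j$ gives a likelihood ratio with mean one and values between $e^{-C|z_j|}$ and $e^{C|z_j|}$. For $|z_j|\le2R$, its $m$th moment is at most $1+C_mz_j^2$. Taking products gives (A2) for the set (1).

The gradient-induced trajectories of Müller & Yao (2010) have a continuous-time version. Let $B=\{Q^{1/2}z:\|z\|\le R\}$ for a known positive operator $Q$, and define
$$x(t)=X+Q^{1/2}z(t),\qquad z'(t)=Q^{1/2}\nabla\Gamma\{x(t)\},\qquad z(0)=0,$$
where $X$ is a new curve. Define $\hat z$ in the same way from the estimator (6) with $r=1$.

**COROLLARY 1.** *Assume (A1)–(A3), $s>5/2$ and $p<1$. Fix $T>0$, and let $T^*$ be the smaller of $T$ and the first time that $\|z\|$ or $\|\hat z\|$ reaches $R$. Then $\sup_{t\le T^*}\|\hat z(t)-z(t)\|=O_p(n^{-\rho_1+\eta})$ for every $\eta>0$.*

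*Proof.* By (5) with $r=2$ and Gronwall's inequality, the supremum is at most
$$TR^{-1}\exp\{CT(1+\|X\|)^{2s}\}\sup_{h,v\in B}|\partial_v(\hat\Gamma-\Gamma)(X+h)|.$$
Apply Theorem 1 and Markov's inequality. ∎

## APPENDIX

### A1. Notations and assumptions

(A1) $E\|X\|^m<\infty$ for every $m$, and $\lambda_j\le Aj^{-\alpha}$ for some $A>0$ and $\alpha>1$.

(A2) For each $h\in2B$, the law of $X+h$ has a density $\ell_h$ with respect to $P$. Moreover, $\sup_{h\in2B}E\ell_h(X)^m<\infty$ for every $m\ge1$.

(A3) $E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$, where $\sigma>0$.

*Conventions.* In §§A1–A2, write $\rho=\rho_r$ and $\bar s=s-1/2>1$, and take $n$ large. Fix a small $\eta>0$ and let $L$ be the power of two in $[n^\eta,2n^\eta)$. The notation $a\lesssim b$ means $a\le CL^{C'}b$, where $C$ and $C'$ do not depend on $n$ or on the functionals involved, and $C'$ does not depend on $\eta$. Powers of $\log n$ are absorbed in this notation. As $\eta$ is arbitrary, it suffices to prove Theorem 1 with the bound $\lesssim n^{-\rho}$.

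The variables $\Lambda,\nu,q$ range over $1,2,4,\ldots$, and $\delta,\tau$ over $1,1/2,1/4,\ldots$. Let $P_L$ be the restriction of $P$ to $\{\|x\|\le L\}$, and let $\|\cdot\|_L$ be the norm of $L^2(P_L)$.

For a finite-dimensional subspace $V\subset L^2(P_L)$ with orthonormal basis $(e_j)$, put $K_x=\sum_je_j(x)e_j$. The orthogonal projection on $V$, extended linearly to complex functions, satisfies
$$\Pi_Vf(x)=\int K_xf\,dP_L,\qquad\int\|K_x\|_L^2\,dP_L(x)=\dim V.\tag{8}$$

*Nets.* Put $S=E(X\otimes X)$ and $|\beta|_P=\|S^{1/2}\beta\|$. The eigenvalues of $S$ are $O(j^{-\alpha})$. Since $\langle\beta,h\rangle=E[\{\ell_h(X)-1\}\langle\beta,X\rangle]$, we have
$$|\langle\beta,h\rangle|\le C|\beta|_P\qquad(h\in2B).\tag{9}$$
Hence $B$ lies in the image of a ball under $S^{1/2}$ and is compact.

Project on the leading $O(\delta^{-2/\alpha})$ eigenfunctions of $S$ and use the volume bound for nets. This gives a $\delta$-net $\mathcal N_\delta$ of the unit ball for $|\cdot|_P$, and a $\delta$-net $B_\delta\subset B$ of $B$ for $\|\cdot\|$, with
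$$\log|\mathcal N_\delta|+\log|B_\delta|\le C\delta^{-2/\alpha}\log(2/\delta).\tag{10}$$

*Measurability.* There are countably many lists, and each $\Omega(W)$ is lower semicontinuous in the covariates. By (5), $\mathcal A$ is equicontinuous on bounded sets, so it has a countable subset that is dense for pointwise convergence. In (6) we take the first admissible list and the first admissible member of this subset. Compactness of $B$ gives a measurable maximizer $\hat\pi$.

*Truncation.* Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Given $\Gamma_1-\Gamma_2$ with $\Gamma_1,\Gamma_2\in\mathcal A$, merge the two series and order the terms so that $\|g_k\|_s\le Ck^{-1/p}$. Multiply each $g_k(u)$ by $\chi\{u/(2L)\}$. Let $\mathcal F$ be the class of the resulting functionals $F$.

Truncation changes nothing on $\{\|x\|\le2L\}$, and the truncated links have $H^s(\mathbb R)$ norm $\lesssim k^{-1/p}$. Put $I_1=[-1,1]$, and $I_\Lambda=\{\Lambda/2<|t|\le\Lambda\}$ for $\Lambda>1$. By the Cauchy–Schwarz inequality,
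$$F(x)=\sum_k\int e^{it\langle\beta_k,x\rangle}\hat g_k(t)\,dt,\qquad\int_{I_\Lambda}|\hat g_k|\lesssim k^{-1/p}\Lambda^{-\bar s}.\tag{11}$$
In particular, the supremum norm and the Lipschitz constant of $F$ are $\lesssim1$.

By (A1) and (5), the region $\|x\|>L$ contributes $O(n^{-1})$ to $\mathcal E_r(\Gamma_1-\Gamma_2)$, uniformly in $\Gamma_1,\Gamma_2$. The same holds in expectation for its largest contribution to $\hat{\mathcal E}_r$. Also, $\mathrm{pr}(\max_i\|X_i\|>L)=O(n^{-1})$.

*Standard results.* We use symmetrization, the contraction principle, the maximal inequality for finite classes and Bernstein's inequality (Boucheron et al., 2013). We also use the following two results.

Talagrand's inequality, from the same source, concerns a separable class with $|f|\le U$ and $Pf^2\le V^2$. For $u\ge1$, the variable $Z=\sup_f|(P_n-P)f|$ satisfies
$$Z\le2EZ+C\{V(u/n)^{1/2}+Uu/n\}$$
with probability at least $1-e^{-u}$.

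The $\epsilon$-net theorem (Haussler & Welzl, 1987) concerns a class of sets of Vapnik–Chervonenkis dimension at most $d$ and a measure of mass at most one. It gives $O\{(d/\epsilon)\log(2d/\epsilon)\}$ points such that every set in the class of measure greater than $\epsilon$ contains one of them.

### A2. Proof of Theorem 1

We begin with four lemmas. Put
$$b(k,\Lambda,\delta)=k^{-1/p}\Lambda^{r-\bar s}\min(1,\Lambda\delta).$$
This measures the effect on an $r$th derivative of moving $\beta_k$ by $\delta$ in the frequency band $I_\Lambda$. Call $(k,\Lambda,\delta)$ *active* if $b(k,\Lambda,\delta)\ge n^{-\rho}/k$.

**LEMMA 1.** *Every active triple satisfies*
$$k^2\Lambda^{2r+1}\delta^{-2/\alpha}\le n^{1-2\rho}.\tag{12}$$
*Furthermore,*
$$\sum_{k,\Lambda}\min(n^{-\rho}/k,\ k^{-1/p}\Lambda^{r-\bar s})\lesssim n^{-\rho}.\tag{13}$$

*Proof.* Let $\gamma=2\rho/\{\alpha(1-2\rho)\}$. The third term of (7) gives $\gamma\le1$, so $\min(1,\Lambda\delta)\le(\Lambda\delta)^\gamma$. An active triple therefore satisfies
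$$k^{1/p-1}\Lambda^{\bar s-r-\gamma}\delta^{-\gamma}\le n^\rho.$$
Raise this to the power $(1-2\rho)/\rho$. The exponent of $\delta$ becomes $-2/\alpha$. The exponent of $k$ is at least $2$, because $2\rho\le1-p$. The exponent of $\Lambda$ is $(\bar s-r)/\rho-2(\bar s-r)-2/\alpha$, which is at least $2r+1$ by the first term of (7). This proves (12).

In (13), the terms with $k,\Lambda\le n^C$ sum to $O(n^{-\rho}\log^2n)$. The others sum to $O(n^{-1})$ if $C$ is large. ∎

If $(k,\Lambda,1)$ is active, let $\delta_{k\Lambda}$ be the smallest $\delta$ for which $(k,\Lambda,\delta)$ is active. It exists by (12), and
$$b(k,\Lambda,\delta_{k\Lambda})\le2\min(n^{-\rho}/k,\ k^{-1/p}\Lambda^{r-\bar s}).\tag{14}$$

**LEMMA 2.** *The variable $\Xi=\sup_{\Gamma_1,\Gamma_2\in\mathcal A}|\hat{\mathcal E}_r(\Gamma_1-\Gamma_2)-\mathcal E_r(\Gamma_1-\Gamma_2)|$ satisfies $E\,\Xi\lesssim n^{-\rho}$.*

*Proof.* After truncation, we must bound the empirical process of the functions
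$$x\mapsto1(\|x\|\le L)\sup_{h,v\in B}|\partial_v^rF(x+h)|\qquad(F\in\mathcal F).$$
These functions are $\lesssim1$. We construct a net for them in $L^1(P_n)$.

Let $\hat S=P_n\{1(\|X\|\le L)X\otimes X\}$. Let $\Pi$ project on the first $N=\lceil\delta^{-2/\alpha}\rceil$ eigenfunctions of $S$. By the min–max principle, the number of eigenvalues of $\hat S$ above $\delta^2$ is at most $N+\delta^{-2}P_n\|X-\Pi X\|^2$. This has expectation $O(\delta^{-2/\alpha})$.

Take a $\delta/L$-net of the unit ball in the span of the eigenvectors of $S$ and $\hat S$ with eigenvalues above $\delta^2$. It is a $C\delta$-net of the whole unit ball for $|\beta|_P+\|\hat S^{1/2}\beta\|$. For $\delta\ge n^{-C}$, its expected log-cardinality is $\lesssim\delta^{-2/\alpha}$.

Let $g_{k\Lambda}$ be the part of the $k$th link with frequencies in $I_\Lambda$. Then
$$\partial_v^rF(x+h)=\sum_{k,\Lambda}\langle\beta_k,v\rangle^rg_{k\Lambda}^{(r)}(\langle\beta_k,x+h\rangle).$$
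Delete the terms for which $(k,\Lambda,1)$ is inactive. In each remaining term, replace $\beta_k$ by its net point at scale $\delta_{k\Lambda}$. By (9) and (11), the supremum over $h,v$ of the change in this term has empirical mean $\lesssim b(k,\Lambda,\delta_{k\Lambda})$ on $\{\|x\|\le L\}$. By (13) and (14), the total error is $\lesssim n^{-\rho}$.

On $[-2L,2L]$, the function $g^{(r)}_{k\Lambda}$ is $\lesssim1$ and lies within $n^{-2}$ of its Taylor polynomial of degree $16L\Lambda$. Such functions therefore have a uniform $2n^{-2}$-net of log-cardinality $\lesssim\Lambda$. By (12), only $\lesssim n^{1/2}$ terms remain, so replacing each function by a net point adds an error $\lesssim n^{-1}$.

The resulting net has radius $\lesssim n^{-\rho}$. By (12), its expected log-cardinality is
$$\lesssim\sum(\Lambda+\delta_{k\Lambda}^{-2/\alpha})\lesssim n^{1-2\rho},$$
where the sum is over the remaining terms. Symmetrization, the maximal inequality and Jensen's inequality complete the proof. ∎

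The next lemma shows that moments of a shifted functional can be represented by weights on the observed curves. The weights may depend on $P$, since only their existence is used.

**LEMMA 3.** *Fix a nonzero $\psi\in L^2(P_L)$, a shift $h\in2B$ and $u\ge1$. With probability at least $1-2e^{-u}$, there is a nonzero $w\in\mathbb Q^n$ with $|w|\lesssim\|\psi\|_Ln^{-1/2}$ and*
$$\sup_{F\in\mathcal F}\Big|w\cdot F(\mathbf X)-\int\psi(x)F(x+h)\,dP_L(x)\Big|\lesssim\|\psi\|_L(u/n)^{1/2}.$$

*Proof.* Let $\|\psi\|_L=1$ and set $\psi(x)=0$ for $\|x\|>L$. The integral equals $E\{\psi(X-h)\ell_h(X)F(X)\}$. Define
$$\zeta(x)=\psi(x-h)\ell_h(x)1\{\ell_h(x)\le L\},\qquad\bar\zeta=\zeta\,1\{|\zeta|\le(n/u)^{1/2}\}.$$
Then $P\zeta^2\le L$.

The first truncation changes the integral by at most $\|F\|_\infty[P\{\ell_h1(\ell_h>L)\}]^{1/2}$, which is $\lesssim n^{-1}$ by (A2). The second changes it by at most $\|F\|_\infty L(u/n)^{1/2}$.

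The function $\bar\zeta$ vanishes for $\|x\|>2L$. Apply symmetrization and contraction to the sine and to the cosine minus one. With independent random signs $\xi_i$, this gives
$$E\sup_{\|\omega\|\le\Lambda}\big|(P_n-P)(\bar\zeta e^{i\langle\omega,\cdot\rangle})\big|\le C(L/n)^{1/2}+C\Lambda E\Big\|n^{-1}\sum_i\xi_i\bar\zeta(X_i)X_i\Big\|\lesssim\Lambda n^{-1/2}.$$
Since $\bar s>1$, (11) yields $E\sup_F|(P_n-P)(\bar\zeta F)|\lesssim n^{-1/2}$.

By Talagrand's inequality, this supremum is $\lesssim(u/n)^{1/2}$ with probability at least $1-e^{-u}$. By Bernstein's inequality, $P_n\bar\zeta^2\lesssim1$ with probability at least $1-e^{-u}$. Take for $w$ a sufficiently close nonzero rational approximation to $\{\bar\zeta(X_i)/n\}_{i\le n}$. ∎

**LEMMA 4.** *For each dyadic $q\le2n$, let $\mathcal H_q\subset2B$, and let $\mathcal V_q$ be a family of subspaces of $L^2(P_L)$ of dimension $\lesssim n$. Suppose that both are nonrandom and that $\log|\mathcal H_q|+\log|\mathcal V_q|\lesssim q$. With probability at least $1-n^{-1}$, there is a list $W$ with the following property. Every $F\in\mathcal F$ with $\|F(\mathbf X)\|_W<2$ satisfies*
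$$\int\max_{h\in\mathcal H_q}\big|\Pi_V\{F(\cdot+h)\}\big|\,dP_L\lesssim(q\dim V/n)^{1/2}\tag{15}$$
*for all $q$ and all $V\in\mathcal V_q$.*

*Proof.* Fix $q$ and $V\in\mathcal V_q$, and let $d=\dim V$. Consider the sets $\{x:f(x)>t\|K_x\|_L\}$, for $f\in V$ and $t>0$. They are positivity sets of functions in a space of dimension at most $d+1$, so their Vapnik–Chervonenkis dimension is at most $d+1$. Choose an $\epsilon$-net $x_1,\ldots,x_m$ for them, with $\epsilon=(n|\mathcal H_q|)^{-1}$. Then $\log m\lesssim q$.

Apply Lemma 3 to every nonzero $\psi=K_{x_j}$, for every $V\in\mathcal V_q$ and $h\in\mathcal H_q$. A choice $u\lesssim q$ makes the total failure probability, summed also over $q$, at most $n^{-1}$.

List the resulting vectors in order of increasing $q$. A vector belonging to $q$ then has a position $t$ with $\log(2nt)\lesssim q$. If $\|F(\mathbf X)\|_W<2$, Lemma 3 and (8) give
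$$\big|\Pi_V\{F(\cdot+h)\}(x)\big|\lesssim\|K_x\|_L(q/n)^{1/2}\tag{16}$$
at every $x=x_j$.

By the net property, (16) holds for all $h\in\mathcal H_q$ simultaneously, outside a set of $x$ of measure at most $2/n$. On that set, the left side is at most $\|K_x\|_L\|F\|_\infty$. Integrating, and using (8) and the Cauchy–Schwarz inequality, gives (15). ∎

*Proof of Theorem 1.* We first construct a list $W^*$ such that, with probability at least $1-n^{-1}$, every $F\in\mathcal F$ with $\|F(\mathbf X)\|_{W^*}<2$ satisfies
$$\int\sup_{h,v\in B}|\partial_v^rF(x+h)|\,dP_L(x)\lesssim n^{-\rho}.\tag{17}$$

*Step 1: decomposition of the derivative.* Put $\chi_L(u)=\chi(u/L)$, and $\chi_\nu(u)=\chi(u/\nu)-\chi(2u/\nu)$ for $\nu>L$. Then $\sum_{\nu\ge L}\chi_\nu=1$. For $\omega\in H$, define
$$m_\nu(\omega;h,v)=e^{i\langle\omega,h\rangle}(i\langle\omega,v\rangle)^r\chi_\nu(\langle\omega,v\rangle).$$
Let $h_\tau,v_\tau\in B_\tau$ be within $\tau$ of $h,v$, and set
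$$\Delta_{\nu\tau}(\omega)=m_\nu(\omega;h_\tau,v_\tau)-m_\nu(\omega;h_{2\tau},v_{2\tau}).$$
The second term is omitted when $\tau=1$.

The function $u^r\chi_\nu(u)$ and its derivative are $O(\nu^r)$. For $\nu>L$, it vanishes when $|u|<\nu/2$. Since $B$ is bounded, it follows that
$$|\Delta_{\nu\tau}(\omega)|\le C\nu^r\min(1,\Lambda\tau)\,1(\nu\le L\Lambda)\qquad(\|\omega\|\le\Lambda),\tag{18}$$
uniformly in $h,v$.

By (11),
$$\partial_v^rF(x+h)=\sum_{\nu,\tau}\Phi_{\nu\tau}(x),\qquad\Phi_{\nu\tau}(x)=\sum_k\int\Delta_{\nu\tau}(t\beta_k)e^{it\langle\beta_k,x\rangle}\hat g_k(t)\,dt.$$
In (18), use $\min(1,\Lambda\tau)\le(\Lambda\tau)^c$ with $c=\min(1,\bar s-r)/2$. This shows that the series converges absolutely. It also shows that, for large $C$, the terms with $\nu>n^C$ or $\tau<n^{-C}$ contribute $\lesssim n^{-1}$ uniformly. Only $O(\log^2n)$ pairs $(\nu,\tau)$ remain, and it suffices to bound each of them.

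*Step 2: subspaces ordered by description length.* Fix $(\nu,\tau)$, and let $\beta_k^\delta\in\mathcal N_\delta$ be a net point for $\beta_k$. Consider the active triples $(k,\Lambda,\delta)$ with
$$L\Lambda\ge\nu,\qquad\delta\le\tau,\qquad k\delta^{-2/\alpha}\le q.$$
Let $U_q$ be the sum, over these triples, of the spaces of polynomials in $\langle\beta_k^\delta,x\rangle$ of degree at most $16L\Lambda$.

Put $U_{1/2}=\{0\}$, and let $V_q$ be the orthogonal complement of $U_{q/2}$ in $U_q$. By (12), the space $U=\bigcup_qU_q$ is the orthogonal sum of the $V_q$ with $\tau^{-2/\alpha}\le q\le2n$.

A triple that first enters at $q$ has $k\delta^{-2/\alpha}>q/2$. By (12), it satisfies $\Lambda\lesssim n^{1-2\rho}\nu^{-2r}/(kq)$. Summing over $k\le n$, and over the logarithmically many values of $\Lambda$ and $\delta$, gives
$$q\dim V_q\lesssim n^{1-2\rho}\nu^{-2r}.\tag{19}$$

Let $\mathcal V_q$ contain all the spaces $V_q$ that arise as $F,\nu,\tau$ vary. Such a space is determined by $\nu,\tau$ and the net points $\beta_k^\delta$ with $k\delta^{-2/\alpha}\le q$. By (10),
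$$\log|\mathcal V_q|\lesssim\sum_{k\le q}q/k\lesssim q.$$

Let $\mathcal H_q$ consist of the shifts $h+tv$, where $t\in n^{-1}\mathbb Z\cap[-1,1]$ and $h,v$ belong to nets $B_\delta$ with $\delta^{-2/\alpha}\le q$. Then $\mathcal H_q\subset2B$ and $\log|\mathcal H_q|\lesssim q$. Let $W^*$ be the list supplied by Lemma 4.

*Step 3: the projected part.* Write $(iu)^r\chi_\nu(u)=\int e^{iut}\kappa_\nu(t)\,dt$. The kernel $\kappa_\nu$ is a rescaled Schwartz function, and $\nu\ge n^\eta$. Hence
$$\int|\kappa_\nu|\le C\nu^r,\qquad\int_{|t|>1}|\kappa_\nu|\le C\nu^r/n.$$
Applying the multiplier $m_\nu(\cdot;h,v)$ to $F$ gives $\int F(x+h+tv)\kappa_\nu(t)\,dt$.

Discard $|t|>1$, round $t$ to the grid, and use that $F$ is bounded and Lipschitz. For $q\ge\tau^{-2/\alpha}$, this expresses $\Phi_{\nu\tau}$ as a linear combination of the $F(\cdot+h')$, $h'\in\mathcal H_q$, plus a remainder. The absolute coefficients sum to $O(\nu^r)$, and the remainder is uniformly $\lesssim\nu^r/n$.

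Apply (15) to the linear combination and (8) to the remainder. With (19), this gives
$$\int\sup_{h,v}|\Pi_{V_q}\Phi_{\nu\tau}|\,dP_L\lesssim\nu^r(q\dim V_q/n)^{1/2}\lesssim n^{-\rho}.$$
Summing over $q$ gives the same bound for $\Pi_U\Phi_{\nu\tau}$.

*Step 4: the residual.* Put $e_{kt}(x)=e^{it\langle\beta_k,x\rangle}$. By (18),
$$|(I-\Pi_U)\Phi_{\nu\tau}(x)|\le C\nu^r\sum_k\sum_{\Lambda\ge\nu/L}\min(1,\Lambda\tau)\int_{I_\Lambda}|(I-\Pi_U)e_{kt}(x)|\,|\hat g_k(t)|\,dt.$$
The right side does not depend on $h$ or $v$. After integration over $x$, the term with indices $(k,\Lambda)$ is
$$\lesssim b(k,\Lambda,\tau)\sup_{|t|\le\Lambda}\|(I-\Pi_U)e_{kt}\|_L.$$

If $(k,\Lambda,\tau)$ is inactive, bound the norm by $1$. By (13), these terms sum to $\lesssim n^{-\rho}$.

If it is active, then $\delta=\delta_{k\Lambda}\le\tau$, and $U$ contains the Taylor polynomial of degree $16L\Lambda$ of $e^{it\langle\beta_k^\delta,x\rangle}$. The norm is therefore at most $\min(1,\Lambda\delta)+n^{-1}$. The term is then $\lesssim b(k,\Lambda,\delta_{k\Lambda})+n^{-1}k^{-1/p}\Lambda^{r-\bar s}$. By (13) and (14), these terms also sum to $\lesssim n^{-\rho}$. This proves (17).

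*Step 5: conclusion.* By (17) and the truncation bounds, $\Omega(W^*)\lesssim n^{-\rho}+\Xi$ with probability $1-O(n^{-1})$.

The list $\hat W$ depends only on the covariates. Hence (A3) gives
$$\mathrm{pr}\{\|\mathbf Y-\Gamma(\mathbf X)\|_{\hat W}\ge1\}\le\sum_t2(2nt)^{-2}\le n^{-2}.$$
Outside this event, (6) has a solution and $\|\hat\Gamma(\mathbf X)-\Gamma(\mathbf X)\|_{\hat W}<2$. Therefore
$$\mathcal E_r(\hat\Gamma-\Gamma)\le\Omega(\hat W)+\Xi\le\Omega(W^*)+n^{-1}+\Xi.$$
On the exceptional events, the loss is bounded by a constant, by (5) and (A1). Lemma 2 now gives the risk bound, and (3) gives the regret bound. ∎

### A3. Proof of Theorem 2

We take $\sigma=1$, since other values change only constants. In the coordinates $Z_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$, the predictor is a standard Gaussian sequence $Z$. A rule moves it to a point $y=Z+z$ with $\|z\|\le R$. Let $e_1,e_2,\ldots$ be the coordinate vectors, and let $Q_0$ be the law of the sample when $\Gamma=0$.

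Let $Q$ be the law of the sample under a prior on functionals bounded by $1$, and let $f,f'$ be independent draws from this prior. Integrating the Gaussian likelihood ratios gives
$$1+\chi^2(Q,Q_0)=E_{f,f'}(Pe^{ff'})^n\le E_{f,f'}\exp\{nP(ff')+nP(f^2f'^2)\}.\tag{20}$$

Suppose that $Q$ approaches $Q_0$ in total variation, and that $\mathcal E_r(f)\ge d_n$ on the support of the prior. Then the minimax risk is at least $cd_n$. Indeed, the test that rejects when $\mathcal E_r(\tilde\Gamma)\ge d_n/2$ has error probabilities that sum to at least $1-o(1)$, and each error implies a loss of at least $d_n/2$.

We treat the three terms of (7) in turn.

*One hidden ridge.* Let $\kappa(t)=\int_1^2\varpi(\xi)\cos(\xi t)\,d\xi$, where $\varpi$ is a smooth probability density with compact support in $(1,2)$. Then $\kappa$ is a Schwartz function and $\max|\kappa|=\kappa(0)=1$. Put
$$N=\lceil n^{1/(1+\alpha s)}\rceil,\qquad\delta=N^{-\alpha/2},\qquad\Lambda=\delta^{-1}\log n,\qquad a=c\Lambda^{1/2-s}.$$
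For independent random signs $\omega_2,\ldots,\omega_{N+1}$, define
$$u=(1-\delta^2)^{1/2}e_1+\delta N^{-1/2}\sum_j\omega_je_j,\qquad f^\pm=a\,\kappa\{\Lambda(\langle u,Z\rangle\mp R/4)\}.$$
The norm $\|G^{-1/2}u\|$ lies between two positive constants. The link therefore has norm at most $Ca\Lambda^{s-1/2}$, and $f^\pm\in\mathcal A$ for small $c$.

For either sign, $nPf^2\le Cna^2/\Lambda\le Cc^2N$. Two independent sign vectors satisfy $\omega\cdot\omega'>N/2$ with probability at most $e^{-N/8}$. These pairs contribute $o(1)$ to (20) when $c$ is small.

For the other pairs, $0\le\langle u,u'\rangle\le1-\delta^2/2$. Hence $\|\xi u\pm\xi'u'\|\ge\delta$ for $\xi,\xi'\in[1,2]$, and the Gaussian characteristic function gives $|P(ff')|\le\exp\{-(\log n)^2/2\}$. Also, $nP(f^2f'^2)\le CNa^2\to0$, since $\alpha(s-1/2)>1$. By (20), both mixtures $Q^\pm$ approach $Q_0$ in total variation.

With probability tending to one, a new curve satisfies $\delta(N^{-1/2}|\sum_j\omega_jZ_j|+R)\le R/8$. Suppose that this holds and that $|Z_1|\le R/4$. Then the peak of $f^\pm$ and a fixed neighbourhood of it along $u$ are within reach. Differentiating along $u$ gives $\mathcal E_r(f^\pm)\ge c'a\Lambda^r$.

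On the same event, the best attainable value is $a$. However, $f^+(y)=o(a)$ if $y_1\le0$, and $f^-(y)=o(a)$ if $y_1>0$. The sign of $y_1$ is determined by the data and the new curve. Since $Q^+$ and $Q^-$ approach each other, the two Bayes regrets sum to at least $a\{\mathrm{pr}(|Z_1|\le R/4)-o(1)\}$.

As $\Lambda\asymp n^{1/(2s+2/\alpha)}\log n$, this gives the first term of (7) in both bounds.

*Many hidden components.* We use an average of a few characters of a lattice to approximate a periodic peak, a device of Aharonov & Regev (2005). Put
$$N=\lceil\log^2n\rceil,\qquad\Lambda=\pi N^{1/2}/R,\qquad M=\lceil n^{p/2}\rceil,\qquad a=cM^{-1/p}N^{-s(1+\alpha/2)}.$$
Let $\omega^1,\ldots,\omega^M$ be independent and uniform on $\{-1,1\}^N$, and define
$$f^\pm=\pm a\sum_{k=1}^M\cos\Big(\Lambda\sum_{j\le N}\omega_j^kZ_j\Big).$$
Each cosine has the form $\cos(t\langle\beta,x\rangle)$ with $\|\beta\|=1$ and $t\le CN^{1+\alpha/2}$. Hence $f^\pm\in\mathcal A$ for small $c$. Note also that $na^2\to0$.

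Apply (20) first to a single random term. Unless $\omega'=\pm\omega$, we have $P(ff')\le a^2e^{-2\Lambda^2}$. Therefore
$$\chi^2\le C(2^{-N}+e^{-2\Lambda^2}+na^4).$$
Now add the $M$ terms one at a time. At each stage, condition on the earlier terms and subtract them from the responses. The total variation distance between $Q^\pm$ and $Q_0$ is then at most
$$CM(2^{-N/2}+e^{-\Lambda^2}+n^{1/2}a^2),$$
which tends to zero because $M\le2n^{1/2}$.

From any $Z$, and for any real $t$, one can reach a point $y$ with
$$\Lambda(y_1,\ldots,y_N)\equiv(t,0,\ldots,0)\pmod{2\pi},$$
since each coordinate has to move by at most $\pi/\Lambda=RN^{-1/2}$. At this point $f^\pm=\pm Ma\cos t$. Thus every subject can attain the value $Ma$. Differentiating along $e_1$ gives $\mathcal E_r(f^\pm)\ge Ma(\Lambda R)^r\ge Ma$.

Let $\varphi(y)=\prod_{j\le N}\cos(\Lambda y_j)$, which is the prior mean of each cosine. By periodicity, symmetrization and contraction,
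$$E\sup_y|f^+(y)/(Ma)-\varphi(y)|\le CNM^{-1/2}\to0.$$
The Bayes regret under the prior with sign $\pm$ is therefore $Ma\{1\mp E_{Q^\pm}\varphi(y)+o(1)\}$, where the expectation also covers the new curve. Since $Q^+$ and $Q^-$ approach each other, the two regrets sum to $Ma\{2-o(1)\}$.

As $Ma\ge n^{-(1-p)/2}(\log n)^{-C}$, this gives the second term of (7), including the case $p=1$.

*An unknown slope.* Put $N=\lceil n^{1/(1+\alpha)}\rceil$, $a=cn^{-1/2}$ and $\theta_\omega=a\sum_{j=2}^{N+1}\omega_je_j$, with independent random signs $\omega_j$. Then $\|G^{-1/2}\theta_\omega\|\le Cc$, so $f_\omega=\langle\theta_\omega,Z\rangle$ belongs to $\mathcal A$ for small $c$.

Changing one sign gives Kullback–Leibler divergence $2c^2$. By Pinsker's inequality, $E|E(\omega_j\mid\text{data})|\le c$. Any rule therefore has expected gain at most
$$Ra\,E\|E(\omega\mid\text{data})\|\le Ra(cN)^{1/2},$$
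whereas the best gain is $RaN^{1/2}$. For $c<1/4$, the regret is at least $RaN^{1/2}/2\asymp n^{-\alpha/(2\alpha+2)}$.

For estimation with $r=0$, keep this family. For $r\ge1$, use $f_\omega=c_1(Z_1+\langle\theta_\omega,Z\rangle)^r$, which belongs to $\mathcal A$ for small $c_1$. Changing one sign again gives divergence $O(c^2)$. In both cases,
$$\mathcal E_r(f_\omega-f_{\omega'})\ge c'\|\theta_\omega-\theta_{\omega'}\|.$$
For $r=0$ this is immediate. For $r\ge1$, differentiate along $R(e_1+e)/\sqrt2$, where $e$ is the unit vector along $\theta_\omega-\theta_{\omega'}$, and use $\|\theta_\omega\|\to0$.

Given an estimator, let $\tilde\omega$ index the member of the family nearest to it in $\mathcal E_r$. By Assouad's lemma (Tsybakov, 2009), the expected Hamming distance between $\tilde\omega$ and $\omega$ is at least $N/4$ for small $c$. Moreover, $\|\theta_{\tilde\omega}-\theta_\omega\|$ is at least $2aN^{-1/2}$ times this distance. The risk is therefore at least $c''aN^{1/2}$. This gives the third term of (7) and completes the proof. ∎
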